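# Sequential Change Detection by Sliding Windows: A Three-Halves Law for Near-Uniform Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A detector that sees only the last $w$ observations, such as the window-limited weighted $\ell_2$ procedure of Xie and Xie, can miss a change altogether. We determine how unlikely any such detector can make this event. The two distributions are unknown, live on $n$ symbols, and have relative $\ell_2$ distance at least $\epsilon$. The average run length is at least $\gamma$, and monitoring starts well before the change. For asymptotically uniform distributions, $\epsilon\to0$, $\gamma$ superpolynomial in $w$, and $w\epsilon^2\gg n+\ln\gamma$, the minimax miss probability is
$$\exp\Big\{-(1+o(1))\frac{(w\epsilon^2)^{3/2}}{48\sqrt{3\Gamma}}\Big\},$$
where $\Gamma$ is the Chernoff approximation to the upper $1/\gamma$ quantile of $\chi^2_n$. For quasi-uniform distributions, small $\epsilon$, and $\gamma$ at least a fixed power of $w$, we find the exponent up to constants for all windows above the testing threshold. The main construction is a stream that drifts steadily although each short stretch of it is exactly a mixture of i.i.d. samples.

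## I. Introduction

When the pre-change distribution is unknown, a common way to detect a change is to compare different parts of a sliding window. Xie and Xie [1] do this with a weighted $\ell_2$ divergence between empirical distributions. They show that the underlying two-sample test has the optimal dependence on the alphabet size. They also approximate the average run length (ARL) and the expected delay of the sequential procedure.

Such a procedure forgets. Once the change has left the window, the data look homogeneous again, and a later alarm is no more likely than a false alarm. The probability of missing the change therefore has a floor. We ask how far this floor can be lowered by better weights, or by any other function of the window.

Write $x=w\epsilon^2$ and $L=\ln\gamma$. One test on one window has miss exponent $O(x)$. We show that the optimal exponent of a sliding window instead grows like $x^{3/2}$. Theorem 1 gives its exact constant for small changes between near-uniform distributions, when $x\gg n+L$ and $L\gg\ln w$. The ratio $L/n$ is arbitrary. The constant is attained by an $\ell_2$ statistic whose weights are linear in time. Theorem 2 treats quasi-uniform distributions, shorter windows and shorter horizons, up to constant factors.

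Section II defines the problem and reviews earlier work. Section III gives the detector, the exact exponent and the main construction. Section IV covers quasi-uniform distributions, and Section V concludes. The proofs are in the appendix.

## II. Preliminaries

### A. Window Detectors and Miss Probability

Observations $X_t$, $t\in\mathbb Z$, take values in $\{1,\dots,n\}$, with $n\ge2$. For $0<\delta\le1$, let $\mathcal R_\delta$ be the set of distributions $r$ with $|nr_i-1|\le\delta$ for all $i$. Thus $\mathcal R_1=\{r:\|r\|_\infty\le2/n\}$ is a quasi-uniform class in the sense of [1]. Unmarked norms are Euclidean. As in [1], a pair $(p,q)$ is *separated* if $\|p-q\|\ge\epsilon\|p\|$.

A *window detector* of length $w\ge2$ is a fixed function $\phi:\{1,\dots,n\}^w\to[0,1]$. At time $t$ it raises an alarm with probability $\phi(X_{t-w+1},\dots,X_t)$, using fresh randomness. It is *valid* if, for i.i.d. data from every $r\in\mathcal R_\delta$, the first alarm time $t\ge1$ has mean at least $\gamma$. The window-limited procedure of [1] with maximal scan length $m_1$ is a window detector with $w\le2m_1+2$, for any fixed weights and threshold.

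Under a change, the observations are independent, with law $p$ for $t\le0$ and law $q$ for $t\ge1$. Define
$$\beta_H(\phi;p,q)=\mathbb P\{\text{no alarm in }(-H,H]\},\qquad 
\mathcal E_\delta=-\ln\inf_{\phi}\sup_{p,q}\beta_H(\phi;p,q).$$
The infimum is over valid detectors and the supremum is over separated pairs in $\mathcal R_\delta$. A false alarm in $(-H,0]$ has probability at most $Hw/\gamma$, which is small throughout. So $\beta_H$ is essentially the probability that the delay exceeds $H$, given no false alarm.

### B. Related Work

Lai [2] showed that window-limited rules are first-order optimal in delay when the pre-change law is known. In that setting every post-change window carries evidence, so the floor studied here does not arise. Tajer and Heydari [3] maximize the probability of detection within a window that limits the delay rather than the data.

For a single test, the $\sqrt n/\epsilon^2$ scale is due to Paninski [4] and Chan et al. [5]. Error exponents of order $x^2/n$ appear in Huang and Meyn [6]. The high-confidence sample complexities are determined in [7], [8]; for uniformity testing with error $1/\gamma$ the order is $(\sqrt{nL}+L)/\epsilon^2$. Gupta and Price [9] obtain sharp constants by moderating the influence of large counts. On fixed alphabets, error exponents with unknown distributions are studied by Gutman [10] for classification and by He, Zhang and Tan [11] for offline change-point estimation. These results concern one decision, whereas a miss requires many overlapping tests to fail together. To our knowledge, the exponent of that event has not been determined.

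Our construction is inspired by lifted Markov chains [12], [13], in which a hidden velocity turns diffusion into steady motion without changing the observed transition frequencies. It uses three known tools: extension of Toeplitz covariances [14], gluing of consistent marginals [15], and a Poisson–Gaussian approximation [16].

## III. The Three-Halves Law

### A. Detection Statistic

For an integer $B\ge5$, set
$$u_k=k-\frac{B+1}2,\qquad \sigma^2=\sum_{k=1}^Bu_k^2=\frac{B(B^2-1)}{12}.$$
Let $\Gamma\ge n$ solve
$$\Gamma-n-n\ln(\Gamma/n)=2L.$$
Then $\Gamma\ge n+2L$. Also $\Gamma\sim n$ if $L=o(n)$, and $\Gamma\sim2L$ if $n=o(L)$.

Divide the most recent observations into $B$ blocks of length $m=\lfloor w/B\rfloor$, and put $\lambda=m/n$. Clip each symbol count in block $k$ to $[(1-\eta)\lambda,(1+\eta)\lambda]$ and divide by $\sqrt\lambda$. Call the resulting vector $U_k$. The detector raises an alarm when
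$$\Big\|\sigma^{-1}\sum_{k=1}^Bu_kU_k\Big\|^2\ge(1+\zeta)\Gamma. \tag{1}$$
Here $\eta,\zeta>0$ are small parameters.

### B. Optimality

**Theorem 1 (Exact Miss Exponent).** *Consider any sequence of parameters with*
$$\delta\to0,\qquad \frac\epsilon\delta\to0,\qquad \frac{\ln w}{L}\to0,\qquad \frac{x}{n+L}\to\infty,\qquad w^2\le H\le\sqrt\gamma .$$
*Then*
$$\mathcal E_\delta=(1+o(1))\,\frac{x^{3/2}}{48\sqrt{3\Gamma}}. \tag{2}$$
*The detector (1) approaches this exponent for $B$ large and $\zeta,\eta$ suitably small.*

**Remark 1 (Interpretation).** While (1) is silent, a smoothed empirical distribution moves by at most about $\sqrt{12\Gamma/w}$ per window in relative $\ell_2$ distance. Passing from $p$ to $q$ then takes about $\sqrt{x/(12\Gamma)}$ windows. Each of them costs $x/24$ in log-probability on average.

**Remark 2 (Window Length).** In the regime of Theorem 1, miss probability $\beta$ corresponds to
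$$w\sim\epsilon^{-2}\big[6912\,\Gamma\ln^2(1/\beta)\big]^{1/3}.$$
The sample size of the two-sample test in [1, Theorem 1] is linear in $\ln(1/\beta)$.

**Remark 3 (Start of Monitoring).** If only alarms after time $0$ count, as in the delay analysis of [1], all our lower bounds on the miss probability still hold. The exponent (2) is then not attainable. The last $w$ pre-change observations can imitate $q$ at relative entropy cost $O(x)$.

### C. A Drift That No Window Reveals

An ordinary drift stays unnoticed only if its relative entropy per window is below about $L$. This gives (2) with $2L$ in place of $\Gamma$, which is far from sharp when $n\gg L$. The following example supplies the missing speed.

**Proposition 1 (Hidden Drift).** *Fix $B$ and $0<v_0<1/\sigma$. There is $C_0>0$ such that the following holds for all small $\omega>0$. Put $A=v_0/\omega$ and*
$$\theta_j=A(g\cos\omega j+g'\sin\omega j),$$
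*where $g,g'$ are independent standard normals. There is an independent centered Gaussian sequence $W_j$, of variance $1+C_0$, such that any $B$ consecutive terms of $Y_j=\theta_j+W_j$ have the law of*
$$(\xi+g_1,\dots,\xi+g_B).$$
*Here $\xi\sim\mathcal N(0,A^2+C_0)$, and the $g_k$ are independent standard normals, independent of $\xi$.*

Over $o(1/\omega)$ steps, $\theta_j$ moves at the nearly constant velocity $v_0g'$. Yet every window of $Y$ is exactly a constant plus white noise. We give each symbol an independent Poisson version of this process. Because the window laws are exact, no error accumulates over the $n$ symbols.

## IV. Quasi-Uniform Distributions

**Theorem 2 (Order of the Miss Exponent).** *There are absolute constants $c,C,\epsilon_0>0$ such that, whenever*
$$\epsilon\le\epsilon_0,\qquad\gamma\ge w^C,\qquad w\le H\le\sqrt\gamma,\qquad x\ge C(\sqrt{nL}+L),$$
*we have $c\Psi\le\mathcal E_1\le C\Psi$, where*
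$$\Psi=\min\Big\{\frac{x^2}{n},\ \frac{x^{3/2}}{\sqrt{n+L}},\ H\epsilon^2\Big\}.$$

For $x\lesssim n$, a clipped version of the split statistic of [1] is optimal in order, and one well-placed window suffices. For $x\gg n+L$, the exponent grows with $H$ until $H\asymp w\sqrt{x/(n+L)}$ and then levels off.

## V. Conclusion

We have found the exact miss exponent of long sliding windows for near-uniform distributions, and its order for quasi-uniform ones. The bounds cover every fixed function of the window, so no choice of weights can improve on them. We have not determined the exact constant outside the near-uniform class, or when $x$ is comparable to $n+L$.

## Appendix: Proofs

### A. Auxiliary Results

We use five facts.

**(F1)** Let $\alpha$ be the probability of an alarm at a given time under i.i.d. data. Disjoint windows are independent, so the ARL is at most $w/\alpha$. By the union bound it is at least $\sum_{t\ge0}(1-t\alpha)_+\ge1/(2\alpha)$. Thus validity implies $\alpha\le w/\gamma$ on $\mathcal R_\delta$, and is implied by $\alpha\le1/(2\gamma)$ there.

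**(F2)** Put $D(k\|a)=k\ln(k/a)-k+a$. Either tail of $\mathrm{Poi}(a)$ beyond $k$ is at most $e^{-D(k\|a)}$, and
$$\max\Big\{(\sqrt k-\sqrt a)^2,\frac{(k-a)^2}{2\max(k,a)}\Big\}\le D(k\|a)\le\frac{(k-a)^2}{2a}+\frac{|k-a|^3}{a^2}.$$

**(F3)** An event concerning $J$ independent multinomial blocks of size $m$ has probability at most $(e\sqrt m)^J$ times its probability under independent Poisson counts with the same means. This follows by conditioning on the totals.

**(F4)** For any laws $P,Q$ and event $G$, data processing gives
$$\ln\frac1{P(G)}\le\frac{\mathrm{KL}(Q\|P)+\ln2}{Q(G)}.$$

**(F5)** Let $N\sim\mathrm{Poi}(a)$ and let $V$ be an independent uniform variable on $[-\frac12,\frac12)$. By [16], the squared Hellinger distance between $2\,\mathrm{sgn}(N+V)\sqrt{|N+V|}$ and $\mathcal N(2\sqrt a,1)$ is $O(1/a)$ as $a\to\infty$. Hence, for standard normal $g$, the integer nearest to $(\sqrt a+g/2)_+^2$ is within $O(a^{-1/2})$ of $\mathrm{Poi}(a)$ in total variation.

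**Poisson blocks.** The lower bounds on $\beta_H$ use blocks of random length. Fix $B\ge5$ and set $m=w/(B-2)$ and $\lambda=m/n$. An intensity $a$ is *admissible* if $|a/\lambda-1|\le\min\{\delta/3,1/(4B)\}$. A vector of admissible intensities normalizes to an element of $\mathcal R_\delta$.

Given count vectors indexed by $j\in\mathbb Z$, list the symbols of each in uniformly random order. Concatenate these blocks so that block $0$ ends at time $0$. Suppose the counts are independent Poisson, with intensity vector $a^p$ for $j\le0$ and $a^q$ for $j\ge1$. Then the stream follows exactly the change model, with $p,q$ the normalizations of $a^p,a^q$.

A *group* is a set of $B$ consecutive blocks. A *null law* for a group is obtained by drawing an admissible vector at random and using it as the intensity of $B$ independent Poisson blocks. Write $D_{1+t}$ for Rényi divergence of order $1+t$.

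**Lemma 1 (Silence).** *Suppose that under $Q$ every group is a mixture of independent Poisson counts with admissible intensities. Suppose that all but $M$ groups have null laws, and that each remaining group has $D_{1+t}$ at most $d$ from some null law. For $H\ge w$, every valid detector satisfies*
$$Q\{\text{alarm in }(-H,H]\}\le CBH\big(e^{-cw/B^2}+w^2/\gamma\big)+M\big(2w^2e^d/\gamma\big)^{t/(1+t)},$$
*where $c,C>0$ are absolute constants.*

*Proof.* Given the intensities, $B-1$ consecutive blocks have mean length at least $(1+\frac1{2B})w$, and a group has mean length at most $1.75w$. By (F2), these lengths are respectively at least $w$ and at most $2w$, except with probability $2e^{-cw/B^2}$. If this holds for all blocks with $|j|\le3BH$, every relevant window lies within one of their groups.

Let $G$ be the event that a given group has length at most $2w$ and contains an alarming window. Under a null law $\mu$, given the intensities, the group is an initial segment of an i.i.d. sequence. So $\mu(G)\le2w^2/\gamma$ by (F1). For any other law $\nu$, Hölder's inequality gives $\nu(G)\le(\mu(G)e^{D_{1+t}(\nu\|\mu)})^{t/(1+t)}$. Sum over the groups. ∎

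**Lemma 2 (Exact Marginals).** *Let $\mu$ be an exchangeable law on $\mathbb N^B$, and let $\nu$ be a subprobability measure on $\mathbb N^J$, $J\ge B$. Write $\nu_I$ for its marginal on an interval $I$ of length $B$. There are a measure $\nu'\le\nu$ and a probability law $\bar\nu\ge\nu'$ such that $\bar\nu_I=\mu$ for every $I$, and*
$$|\nu-\nu'|\le\sum_I|(\nu_I-\mu)_+|,$$
*where $|\cdot|$ denotes total mass.*

*Proof.* Set $\nu'(z)=\nu(z)\prod_I\min\{1,\mu(z_I)/\nu_I(z_I)\}$. The bound on lost mass is a union bound, and $\nu'_I\le\mu$. The nonnegative measures $\mu-\nu'_I$ have equal mass and agree on overlaps. They are therefore the marginals of a multiple of a Markov chain of order $B-1$. Add this measure to $\nu'$. ∎

### B. Proof of Proposition 1 (Hidden Drift)

Let $T$ be the $B\times B$ matrix with entries $\mathbb 1\{j=k\}+v_0^2(j-k)^2/2$. If $\sum_kh_k=0$, then
$$h^\top Th=\|h\|^2-v_0^2\Big(\sum_ku_kh_k\Big)^2\ge(1-v_0^2\sigma^2)\|h\|^2.$$
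Hence $T+C_0\mathbf 1\mathbf 1^\top$ is positive definite for large $C_0$. As $\omega\to0$, this matrix is the limit of the Toeplitz matrix with entries
$$\mathbb 1\{j=k\}+C_0+A^2\big(1-\cos\omega(j-k)\big).$$
The latter is thus positive definite for small $\omega$. Let $W$ be the stationary Gaussian Markov chain of order $B-1$ with this window covariance. Since $\mathrm{Cov}(\theta_j,\theta_k)=A^2\cos\omega(j-k)$, we get $\mathrm{Cov}(Y_j,Y_k)=\mathbb 1\{j=k\}+C_0+A^2$ for $|j-k|<B$. ∎

### C. Proof of Theorem 1 (Exact Miss Exponent): Achievability

Throughout the proof of Theorem 1, we pass to a subsequence on which $L/n\to\ell\in[0,\infty]$. If $\ell<\infty$, then $n\to\infty$ and $\Gamma/n\to y\ge1$, where $y-1-\ln y=2\ell$. Auxiliary parameters stay fixed while this limit is taken, and implied constants may depend on them.

**Step 1 (Validity).** Use the notation of (1), and note that $\lambda\to\infty$. For $N\sim\mathrm{Poi}(a)$ with $|a/\lambda-1|\le\delta$, let $G=(\mathrm{clip}(N)-a)/\sqrt\lambda$. Uniformly in $a$, this variable converges in law to $\mathcal N(0,1)$. By (F2),
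$$\mathbb P\{|G|\ge s\}\le2e^{-s^2/(2(1+\eta))}. \tag{3}$$
With Poisson counts and no change, the statistic in (1) is a sum of $n$ independent terms $S^2$, where $S=\sum_ku_kG_k/\sigma$. Since $S^2\le\sum_kG_k^2$, (3) gives uniform integrability. Therefore $\mathbb Ee^{tS^2}\to(1-2t)^{-1/2}$ uniformly, for fixed $t<1/(2(1+\eta))$. The alarm probability is at most
$$\exp\big\{-t(1+\zeta)\Gamma-\tfrac n2\ln(1-2t)+o(n)\big\}.$$

If $\ell<\infty$, put $y'=(1+\zeta)y$ and $t=(1-1/y')/2$. The bound becomes $\exp\{-n(y'-1-\ln y'-o(1))/2\}$. If $\ell=\infty$, take $t=1/(2+\zeta)$. Choose $\eta\le\zeta$ small enough to allow this $t$. In both cases the bound is eventually at most $e^{-(1+c)L}$ for some $c>0$. The factor in (F3) is $e^{o(L)}$, so the detector is valid by (F1).

**Step 2 (A silent stream moves slowly).** Let $U_j$ come from the observations in $((j-1)m,jm]$. The weights $d_k=k(B-k)/(2\sigma^2)$, $0\le k\le B$, sum to one and satisfy $d_{k-1}-d_k=u_k/\sigma^2$. For $z_j=\sum_kd_kU_{j+k}$, this gives
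$$z_{j+1}-z_j=\sigma^{-2}\sum_{k=1}^Bu_kU_{j+k}.$$
Put $v=\sqrt{(1+\zeta)\Gamma}/\sigma$, $\Delta=\epsilon\sqrt m$ and $K=\lfloor\Delta/(2v)\rfloor$. Then $K\to\infty$ and $(K+B)m=o(H)$. On a miss, $\|z_{j+1}-z_j\|\le v$ for $-K-B\le j<K$.

Let $c_j=mp/\sqrt\lambda$ for $j\le0$ and $c_j=mq/\sqrt\lambda$ for $j\ge1$. Separation and $\|p\|\ge n^{-1/2}$ give $\|c_1-c_0\|\ge\Delta$. Hence, for $0\le j\le K$,
$$\|z_j-c_1\|+\|z_{-j-B}-c_0\|\ge\Delta-(2j+B)v.$$
Here $z_j$ averages only post-change blocks and $z_{-j-B}$ only pre-change blocks. By Jensen's inequality,
$$\sum_{|j|\le K+B}\|U_j-c_j\|^2\ge\frac12\sum_{j=0}^K\big(\Delta-(2j+B)v\big)_+^2=(1-o(1))\frac{\Delta^3}{12v}.$$

**Step 3 (Cost).** Apply Chernoff's bound with parameter $1/(2(1+2\eta))$, using (3) and (F3). Uniformly over separated pairs,
$$\ln\beta_H\le O\big(K(n+\ln w)\big)-\frac{(1-o(1))\Delta^3}{24(1+2\eta)v}.$$
The first term is negligible, because $\Delta^3/v\asymp Kx$. Since $\sigma/B^{3/2}\to1/\sqrt{12}$, letting $B\to\infty$ and $\zeta\to0$ proves that $\mathcal E_\delta$ is at least the right side of (2). ∎

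### D. Proof of Theorem 1 (Exact Miss Exponent): Converse

Fix a valid detector, $B\ge5$ and $\eta\in(0,\frac12)$, and use Poisson blocks. We construct a joint law $Q$ of $(a^p,a^q)$ and the counts. Let $P$ give $(a^p,a^q)$ the same law and then generate the counts from the change model.

Let $G$ be the event that $(p,q)$ is separated and no alarm occurs in $(-H,H]$. Then $P(G)\le\sup_{p,q}\beta_H$. If $Q(G)\to1$, (F4) gives
$$-\ln\sup_{p,q}\beta_H\le(1+o(1))\big(\mathrm{KL}(Q\|P)+\ln2\big). \tag{4}$$
All estimates below are uniform over detectors.

Steps 1–6 treat $\ell<\infty$. The $n$ symbols are independent and identically distributed under $Q$, so we describe one of them.

**Step 1 (Parameters).** If $\ell=0$, let $Z=0$. Otherwise choose a symmetric, finitely valued $Z$ and $t>0$ such that, for an independent standard normal $g_0$,
$$\mathbb EZ^2\ge y-1-\eta,\qquad D_{1+t}(Z+g_0\,\|\,g_0)<\ell. \tag{5}$$
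To see that this is possible, note that $\mathrm{KL}(Z+g_0\|g_0)=\mathbb EZ^2/2-I(Z;Z+g_0)$. For a Gaussian $Z$ of variance slightly below $y-1$, this is below $\ell$. Fine quantization preserves the inequality, by lower semicontinuity of mutual information. For bounded $Z$, the Rényi divergence tends to the relative entropy as $t\downarrow0$.

Let $z_*=\max|Z|$, and let $\kappa\in(0,\eta]$ be a small constant, chosen in Step 4. Set
$$v_0^2=\frac{1-\eta}{\sigma^2},\qquad v^2=v_0^2+\frac{\mathbb EZ^2}{\sigma^2},\qquad K=\Big\lceil\frac{(1+\eta)\epsilon\sqrt\lambda}{2v}\Big\rceil,\qquad\omega=\frac\kappa K .$$
Then $K\asymp\epsilon\sqrt\lambda\to\infty$. Take $Y=\theta+W$ from Proposition 1, so that $A=v_0K/\kappa$. Put $\rho=\sqrt{\epsilon\delta\lambda}$, which satisfies $K\ll\rho\ll\delta\sqrt\lambda$.

**Step 2 (A Poisson hidden drift).** Let $\pi$ be the law of $a=(\sqrt\lambda+\xi/2)^2$, with $\xi$ as in Proposition 1 conditioned on $|\xi|\le\rho$. Put $\mu=\int\mathrm{Poi}(a)^{\otimes B}\pi(da)$.

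For $|j|\le K$, let $N'_j$ be the integer nearest to $(\sqrt\lambda+Y_j/2)_+^2$. Let $\nu$ be the law of this sequence restricted to the event $F=\{\max_{|j|\le K}|Y_j|\le\rho/2\}$. We have $\mathbb P(F)\to1$, since $\max|\theta_j|=O_{\mathbb P}(K)$ and $\max|W_j|=O_{\mathbb P}(\sqrt{\ln K})$.

On an interval $I$ of length $B$, represent $Y$ as $(\xi+g_k)_k$. If $|\xi|>\rho$, then $F$ forces $|g_1|>\rho/2$. For $|\xi|\le\rho$, apply (F5) conditionally on $\xi$. This gives
$$|(\nu_I-\mu)_+|\le O(\lambda^{-1/2})+2e^{-\rho^2/8}.$$
The sum over $I$ is $O(\epsilon)+o(1)=o(1)$. By Lemma 2, there is a sequence $(N^0_j)_{|j|\le K}$ in which any $B$ consecutive terms have law exactly $\mu$. It can be coupled with $Y$ so that, with probability $1-o(1)$, $F$ holds and $N^0=N'$.

Given $N^0$, draw $a^-$ and $a^+$ independently from the posteriors of $a$ given its first and last $B-1$ terms, respectively. Extend $N^0$ by independent $\mathrm{Poi}(a^-)$ terms on the left and $\mathrm{Poi}(a^+)$ terms on the right. Any $B$ consecutive terms of the extended sequence still have law $\mu$.

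**Step 3 (An ordinary drift).** Let $[j]$ denote $j$ clipped to $[-K,K]$. With $Z$ independent of everything above, put
$$b_j=\sqrt\lambda\,(z_*K+Z[j])/\sigma\ge0,\qquad N_j=N^0_j+\mathrm{Poi}(b_j),$$
where the added counts are conditionally independent. Set $a^p=a^-+b_{-K}$, $a^q=a^++b_K$ and $\Theta=(a^p,a^q)$. All intensities are $\lambda(1+o(\delta))$, hence admissible.

Given $\Theta$ and $(N_j)_{|j|\le K}$, the remaining counts follow the change model. Conditionally on $\Theta$, replace $(N_j)_{|j|\le K}$ by the Markov chain of order $B-1$ with the same marginals on intervals of length $B$. This preserves the joint law of $\Theta$ and any group, and it defines $Q$. Quantities involving only $\Theta$ and one group can therefore be computed before the replacement.

**Step 4 (No alarm).** If $\ell=0$, every group has a null law. Suppose $\ell>0$. Then at most $2K+B$ groups fail to have one. In such a group the intensities are
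$$c+\sqrt\lambda\,Zh_k,\qquad \sum_kh_k=0,\quad\|h\|\le1.$$
Here $c=a+\bar b$, with $a\sim\pi$ and $\bar b$ the average of $b_j$ over the group. The vector $h$ is deterministic and takes finitely many values.

The density of $\pi$ is, up to a factor $1+o(1)$, a unimodal function of height at most $1/(A\sqrt\lambda)$. As $Z$ varies, $\bar b$ ranges over an interval of length at most $2z_*K\sqrt\lambda/\sigma$. The pointwise supremum of the shifted densities therefore has integral at most $1+3z_*\kappa+o(1)$. Let $\pi'$ be its normalization. The law of the group is at most $1+3z_*\kappa+o(1)$ times $\int\nu_c\,\pi'(dc)$, where
$$\nu_c=\mathbb E_Z\bigotimes_k\mathrm{Poi}(c+\sqrt\lambda Zh_k).$$

Under $\mathrm{Poi}(c)^{\otimes B}$, the likelihood ratio of $\nu_c$ is $\mathbb E_Z\prod_k(1+\sqrt\lambda Zh_k/c)^{N_k}$. Each of its moments stays bounded, by the Poisson generating function. By the central limit theorem it converges in law, uniformly in $c$, to
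$$\mathbb E_Z\exp\big(Z\|h\|g_0-Z^2\|h\|^2/2\big).$$
Thus $D_{1+t}(\nu_c\|\mathrm{Poi}(c)^{\otimes B})$ tends to the divergence in (5) with $Z$ replaced by $\|h\|Z$. By data processing, this is no larger than the divergence in (5).

Now use joint convexity of $(u,u')\mapsto u^{1+t}u'^{-t}$ and choose $\kappa$ small. The group has $D_{1+t}$ at most some fixed $\ell'<\ell$ per symbol from $\int\mathrm{Poi}(c)^{\otimes B}\pi'(dc)$. Apply Lemma 1 with $d=n\ell'$. Since $\ln w=o(L)$, $L=o(w)$ and $H\le\sqrt\gamma$, the probability of an alarm under $Q$ tends to zero, for $\ell=0$ as well as $\ell>0$.

**Step 5 (Separation).** The variables $N_j^0-\lambda$, $N_j-\lambda$, $a^p-\lambda$ and $a^q-\lambda$ are $O(K\sqrt\lambda)$ in $L^4$, and $\theta_j=O(K)$ in $L^4$. Together with the coupling in Step 2, this gives
$$(N^0_j-\lambda)/\sqrt\lambda=\theta_j+o(K)\quad\text{in }L^2,\text{ uniformly in }|j|\le K.$$
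Also $N^0_{\pm K}$ is $\mathrm{Poi}(a^\pm)$ given $a^\pm$, so $a^\pm-N^0_{\pm K}=O(\sqrt\lambda)$ in $L^2$. Since $\mathbb E(\theta_j-\theta_k)^2=4A^2\sin^2(\omega(j-k)/2)$, we obtain
$$\mathbb E(N_j-a_j)^2/\lambda\le v^2(K-|j|)^2+o(K^2), \tag{6}$$
where $a_j=a^p$ for $j\le0$ and $a_j=a^q$ for $j\ge1$. In the same way,
$$\mathbb E(a^q-a^p)^2/\lambda\ge4K^2v^2\Big(\frac{\sin\kappa}\kappa\Big)^2-o(K^2),\qquad \mathbb E(a^q-a^p)=o(\epsilon\lambda).$$

Apply Chebyshev's inequality over the $n$ symbols. In probability, the two normalizing sums have ratio $1+o(\epsilon)$. Since $(1+\eta)\sin\kappa/\kappa\ge1+2\eta/3$, we get $n\|p-q\|^2\ge(1+\eta/2)^2\epsilon^2$ with probability tending to one. As $n\|p\|^2\le1+\delta$, the pair is then separated. Hence $Q(G)\to1$.

**Step 6 (Relative entropy).** Let $\mathsf H$ denote Shannon entropy. The mutual information between $a\sim\pi$ and $B-1$ counts drawn from it is at most $\mathsf H(\lfloor\xi\rfloor)+O(1)=O(\ln K)$. Indeed, given $\lfloor\xi\rfloor$, any two possible Poisson laws have relative entropy $O(1)$.

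The variables $a^\pm$ are conditionally independent given $(N^0_j)_{|j|\le K}$, and $Z$ is finitely valued. So the mutual information between $\Theta$ and any group in $[-K,K]$ is at most $\mathsf H(Z)+O(\ln K)=O(\ln K)$.

Let $\Pi_j$ consist of the at most $B-1$ counts in $[-K,K]$ immediately preceding $N_j$. Each group is a mixture of independent Poisson counts, and $\mathrm{Poi}(k;a)\le\mathrm{Poi}(k;k)$. Conditioning on the intensities therefore gives
$$\mathsf H(N_j\mid\Pi_j,\Theta)\ge\mathsf H(N_j\mid\Pi_j)-O(\ln K)\ge-\mathbb E\ln\mathrm{Poi}(N_j;N_j)-O(\ln K).$$
By the Markov property and the chain rule,
$$\frac{\mathrm{KL}(Q\|P)}n=\sum_{|j|\le K}\big[-\mathbb E\ln\mathrm{Poi}(N_j;a_j)-\mathsf H(N_j\mid\Pi_j,\Theta)\big]\le\sum_{|j|\le K}\mathbb ED(N_j\|a_j)+O(K\ln K).$$
The cubic term in (F2) contributes $O(K^3/\sqrt\lambda)=o(K^2)$ for each $j$. By (6) and $v\ge\sqrt{y-2\eta}/\sigma$,
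$$\mathrm{KL}(Q\|P)\le(1+o(1))\frac{nv^2K^3}3\le(1+o(1))\frac{(1+\eta)^3\sigma}{(B-2)^{3/2}}\cdot\frac{x^{3/2}}{24\sqrt{n(y-2\eta)}}.$$
Substitute in (4), then let $B\to\infty$ and $\eta\to0$. This proves the converse for $\ell<\infty$.

**Step 7 (The case $\ell=\infty$).** A deterministic drift suffices. Take a unit vector $e\perp\mathbf 1$ with $\|e\|_\infty\le2/\sqrt n$, and set
$$v^2=\frac{2(1-\eta)L}{\sigma^2},\qquad K=\Big\lceil\frac{(1+\eta)\epsilon\sqrt m}{2v}\Big\rceil\to\infty.$$
Under $Q$, the counts are independent Poisson with intensity vectors $\lambda\mathbf 1+\sqrt\lambda\,v[j]e$. Let $a^p,a^q$ be the two extreme vectors. All entries are $\lambda(1+O(\epsilon))$, and $\|p-q\|\ge(1+\eta)\epsilon/\sqrt n$, so the pair is separated.

As $a/c\to1$, we have $D_{1+t}(\mathrm{Poi}(a)\|\mathrm{Poi}(c))\sim(1+t)(a-c)^2/(2c)$. Take $t=\eta/4$. Each group then has divergence at most $(1+t+o(1))v^2\sigma^2/2\le(1-\eta/2)L$ from the null law with its average intensity. Lemma 1 gives $Q(G)\to1$. Finally,
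$$\mathrm{KL}(Q\|P)\sim\frac{v^2K^3}3\sim\frac{(1+\eta)^3\sigma}{(B-2)^{3/2}}\cdot\frac{x^{3/2}}{24\sqrt{2(1-\eta)L}}.$$
Since $\Gamma\sim2L$, we conclude from (4) as before. ∎

### E. Proof of Theorem 2 (Order of the Miss Exponent)

Here $\lesssim$ hides absolute constants. The constant $C$ in the hypotheses is chosen last; it makes $L$, $x$ and $w$ large.

**Step 1 ($\mathcal E_1\lesssim H\epsilon^2$).** Let $p$ be uniform and $q=p+\epsilon e/\sqrt n$, with $e$ as in Step 7 above. An i.i.d. stream from $p$ is silent on $(-H,H]$ with probability at least $1-2Hw/\gamma\ge\frac12$. Up to time $H$, its relative entropy from the change model is $O(H\epsilon^2)$. Apply (F4).

**Step 2 (Converse for $x\ge n/200$).** There is an absolute $C_1$ such that $\mathcal E_1\le x^{3/2}/\sqrt{n+L}$ whenever
$$\epsilon\le1/C_1,\qquad L\ge C_1\ln w,\qquad x\ge C_1(n+L),\qquad H\le\sqrt\gamma.$$
Otherwise a sequence of counterexamples would contradict Theorem 1 with $\delta=\sqrt\epsilon$, because $\mathcal E_1\le\mathcal E_\delta$ and both are nondecreasing in $H$.

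In the present case $x\gtrsim n+L$. Since $\mathcal E_1$ is nondecreasing in $\epsilon$, we may multiply $\epsilon$ by a constant to meet the conditions above. Hence $\mathcal E_1\lesssim x^{3/2}/\sqrt{n+L}\lesssim x^2/n$.

**Step 3 (Converse for $x<n/200$).** Use Poisson blocks with $B=5$ and independent intensities $\lambda(1\pm2\epsilon)$ with fair signs, in the manner of [4]. Under $P$, draw $a^p,a^q$ independently from this prior.

Let $V^-$ denote the counts of blocks $-3,\dots,0$, and $V^+$ those of blocks $1,\dots,4$. Under $Q$, generate these eight blocks from one draw of the prior. Then draw $a^p$ from the posterior given $V^-$ and $a^q$ from the posterior given $V^+$, and generate the other blocks from these intensities. Every group has a null law, so Lemma 1 gives silence with probability at least $\frac12$. Moreover,
$$\mathrm{KL}(Q\|P)=I(V^-;V^+)\le n\ln\cosh(32\lambda\epsilon^2)\le60x^2/n.$$
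The middle expression is the order-two Rényi divergence of $(V^-,V^+)$ from independent $\mathrm{Poi}(\lambda)$ counts. By (F4), silence has $P$-probability at least $\frac14e^{-120x^2/n}\ge\frac14e^{-0.003n}$.

Except with $P$-probability $5e^{-n/200}$, both sign vectors have average at most $1/10$ in absolute value, and they disagree in at least $n/4$ places. At those places $n|p_i-q_i|\ge3\epsilon$, so the pair is separated. Since $n>200x$ is large, subtracting the exceptional probability gives $\mathcal E_1\lesssim x^2/n$. As $L\le x\le n$, this is also $\lesssim x^{3/2}/\sqrt{n+L}$. Steps 1–3 prove $\mathcal E_1\lesssim\Psi$.

**Step 4 (The detector).** Now let $m=\lfloor w/4\rfloor$ and $\lambda=m/n$. Let $N_1,\dots,N_4$ be the count vectors of the last four blocks of length $m$. Put $U_k=\min(N_k,R)$ entrywise, with $R=\lceil4\lambda\rceil$. Raise an alarm if either
$$S:=\langle U_1-U_3,\,U_2-U_4\rangle\ge b:=C_2\big(\lambda\sqrt{nL}+(1+\lambda)L\big) \tag{7}$$
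or
$$\|\sqrt{N_4}-\sqrt{N_3}\|\ge4\sqrt{n+L}. \tag{8}$$
We analyze both rules with Poisson counts and then apply (F3).

**Step 5 (Rule (7)).** Let $U=\min(N,R)$ with $N\sim\mathrm{Poi}(a)$ and $a\le2\lambda$. Then $\frac d{da}\mathbb EU=\mathbb P\{N<R\}\ge\frac12$. Also
$$\ln\mathbb Ee^{t(U-\mathbb EU)}\le5\lambda t^2\qquad\text{if }|t|\le1\text{ or }\lambda\ge1. \tag{9}$$
For $|t|\le1$, symmetrization and the Lipschitz property of clipping give the bound $2a(\cosh t-1)$. For $|t|>1$ and $\lambda\ge1$, use $|U-\mathbb EU|\le R\le5\lambda$.

Let the first two blocks have law $p$ and the last two law $q$. Write $U_1-U_3=f+V$ and $U_2-U_4=f+V'$, with $V,V'$ independent and centered. Then
$$S-\|f\|^2=\langle V,f+V'\rangle+\langle f,V'\rangle.$$
Take $|t|\le t_0/(1+\lambda)$, with $t_0$ a small absolute constant. Integrating out $V$ by (9) and applying Cauchy–Schwarz gives
$$\mathbb Ee^{t(S-\|f\|^2)}\le e^{40\lambda t^2\|f\|^2}\big(\mathbb Ee^{40\lambda t^2\|V'\|^2}\big)^{1/2}\le e^{O(t^2(\lambda\|f\|^2+n\lambda^2))}.$$
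The last inequality uses sub-Gaussianity if $\lambda\ge1$. If $\lambda<1$, it uses $|V'_i|\le8$ and $\mathbb E(V_i')^2\le4\lambda$. Each tail of $S-\|f\|^2$ beyond $s$ is thus at most
$$\exp\Big\{-c\min\Big(\frac{s^2}{\lambda\|f\|^2+n\lambda^2},\frac s{1+\lambda}\Big)\Big\}. \tag{10}$$

If $p=q$, then $f=0$, and (7) has probability at most $\gamma^{-2}$ for large $C_2$. For a separated pair, $\|f\|^2\ge m^2\|p-q\|^2/4\gtrsim\lambda x$. Since $\lambda\gtrsim x/n$, we also have $\|f\|^2/(1+\lambda)\gtrsim\min(x,x^2/n)$. The hypothesis on $x$ now gives $\|f\|^2\ge2b$. Applying (10) at time $2m$, and then (F3), yields
$$-\ln\beta_H\gtrsim\min(x,x^2/n). \tag{11}$$

**Step 6 (Rule (8)).** By (F2), $\mathbb P\{|\sqrt N-\sqrt a|\ge s\}\le2e^{-s^2}$ for $N\sim\mathrm{Poi}(a)$. So a Poisson block with mean vector $mr$ satisfies
$$\mathbb E\exp\big(\tfrac12\|\sqrt N-\sqrt{mr}\|^2\big)\le3^n. \tag{12}$$
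With no change, (8) therefore has probability at most $2\gamma^{-2}$. The total alarm probability is at most $3(e\sqrt m)^4\gamma^{-2}\le1/(2\gamma)$, so the detector is valid.

For a separated pair in $\mathcal R_1$,
$$\|\sqrt{mp}-\sqrt{mq}\|^2\ge mn\|p-q\|^2/8\ge x/64.$$
Suppose $x\ge C_3(n+L)$ for a large absolute constant $C_3$, and put
$$K=\Big\lfloor\min\Big\{\frac Hm,\frac{\sqrt x}{128\sqrt{n+L}}\Big\}\Big\rfloor\ge1.$$
On a miss, the square-root count vectors of the $K$ blocks on each side of the change are all within $\sqrt x/16$ of one another. Pair each pre-change block with a post-change block. The squared distances of the $2K$ vectors from their centers, $\sqrt{mp}$ or $\sqrt{mq}$, then sum to at least $Kx/512$. By (12) and (F3),
$$\beta_H\le(3^ne\sqrt m)^{2K}e^{-Kx/1024}\le e^{-Kx/2048}.$$
Thus $-\ln\beta_H\gtrsim\min\{H\epsilon^2,x^{3/2}/\sqrt{n+L}\}\ge\Psi$.

If instead $x<C_3(n+L)$, then $\Psi\lesssim\min(x,x^2/n)$ and (11) applies. In both cases $\mathcal E_1\gtrsim\Psi$. ∎
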